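\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\reals}{{\mbox{\bf R}}}
\newcommand{\dist}{\mathop{\bf dist}}
\newcommand{\Expect}{\mathop{\bf E{}}\nolimits}
\newcommand{\ie}{{\it i.e.}}
\newcounter{alg}[section]
\renewcommand{\thealg}{\thesection.\arabic{alg}}
\newenvironment{algdesc}[1]
{\refstepcounter{alg}\begin{quote}\small\hrulefill\par\nopagebreak
{\bfseries\sffamily Algorithm \thealg}~{\sc #1}\par\nopagebreak}
{\par\nopagebreak\hrulefill\end{quote}}

\begin{document}

\title{An Optimal Minorant Method\\ for Structured Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In 2023 Devanathan and Boyd extended Polyak's subgradient method to general
minorants, which can be assembled atom by atom from a convex expression.
Their analysis gives order $\epsilon^{-2}$ iterations for accuracy
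$\epsilon$ whatever minorants are used, and leaves open how much good
minorants can gain.
In this paper we answer this question for nonsmooth atoms with few arguments.
We construct minorants with $2d+3$ affine pieces per atom of $d$ arguments,
for which an average of the iterates has accuracy $\epsilon$ after
$\tilde O(d\epsilon^{-2/3})$ iterations, for any number of variables and atoms.
We then show that no method can improve the exponent $2/3$, even one that
knows how the atoms are connected and has unlimited computing power.
The same construction shows that a problem with $m$ small atoms can require
about $m^{1/3}$ iterations, which rules out decomposition methods with
polylogarithmic iteration counts.
\end{abstract}

\clearpage

\section{Introduction}

\subsection{The problem}
Our subject is the problem
\begin{equation}\label{e-prob}
\begin{array}{ll}
\mbox{minimize}   & f_0(x) \\
\mbox{subject to} & f_i(x) \leq 0, \quad i=1, \ldots, m\\
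& x\in \mathcal C,
\end{array}
\end{equation}
where $f_i:\reals^n\to\reals$ are convex and $\mathcal C$ is a known closed
convex set, such as an affine set or a polyhedron.
We take the optimal set $\mathcal X^\star$ to be nonempty and the
optimal value $f^\star$ to be known.
The violation at $x$ is
\[
v(x)=\max\{f_0(x)-f^\star,f_1(x),\ldots,f_m(x)\},
\]
and an \emph{$\epsilon$-solution} is a point $x\in\mathcal C$ with
$v(x)\leq\epsilon$.
We are given a point $x^1$ and a number $R>0$ with
$\dist(x^1,\mathcal X^\star)\leq R$.
Distances and Lipschitz constants are Euclidean, and $\tilde O$ hides
logarithmic factors.

A \emph{minorant} of a convex function at a point is a convex lower bound
that is exact at that point. A \emph{tangent} is an affine minorant.
The Polyak minorant method (PMM) of Devanathan and Boyd \cite{DB23} finds a
minorant $\hat v^k$ of $v$ at the iterate $x^k$, and obtains $x^{k+1}$ by
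projecting $x^k$ onto
\begin{equation}\label{e-set}
\mathcal X^k=\{x\in\mathcal C\mid \hat v^k(x)\leq 0\}.
\end{equation}

\subsection{Expressions and atoms}\label{s-expr}
\paragraph{Expressions.}
We assume that $v$ is given by an expression that follows the rules of
disciplined convex programming (DCP) \cite{GBY06}.
After negating the concave subexpressions, this means that $v(x)=w_J$, where
\begin{equation}\label{e-expr}
w_j=\phi_j(u_j),\qquad u_j=B_jx+b_j+D_j(w_1,\ldots,w_{j-1}),
\qquad j=1,\ldots,J.
\end{equation}
The \emph{atoms} $\phi_j$ are finite convex functions, the matrices $D_j$
have nonnegative entries, and $\phi_j$ is nondecreasing in each argument
whose row in $D_j$ is nonzero.

\paragraph{Two kinds of atoms.}
\emph{Explicit} atoms, such as sums and maxima, are kept as they are in the
projection. They can have any number of arguments.
The others are \emph{oracle} atoms.
We can only evaluate these, \ie, obtain a value and a subgradient at a point
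of our choice.
Each oracle atom has at most $d$ arguments, and is scaled to be
$1$-Lipschitz. It need not be differentiable.
The case of interest is small $d$, with $n$ and $J$ large.
Examples are cone programs over a product of small cones, and problems made
up of many subsystems that each expose a few variables.

\paragraph{Sensitivity.}
We use a constant $G$, and a known constant $L_j>0$ for each oracle atom,
with the following properties.
\begin{itemize}
\item[(S1)] If the oracle atoms are replaced by any $1$-Lipschitz functions,
the argument $u_j$ of each oracle atom is an $L_j$-Lipschitz function of $x$.
\item[(S2)] For any $\tau\geq 0$, subtracting the constant $\tau L_j$ from
each oracle atom $\phi_j$ lowers $w_J$ by at most $\tau G$, at every $x$.
\end{itemize}
If each $f_i$ is $\phi_i(B_ix+b_i)$ plus an explicit convex function of $x$,
we can take $L_i=\|B_i\|_2$ and $G=\max_i\|B_i\|_2$.
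For a sum $\sum_j\lambda_j\phi_j(B_jx+b_j)$ with $\lambda_j\geq 0$, we can
take $G=\sum_j\lambda_j\|B_j\|_2$.
In both cases $G$ is the usual Lipschitz bound for the oracle terms.
When oracle atoms, sums, and maxima are nested, the usual bound is multiplied
by at most the largest number of oracle atoms on a path through the expression.

\subsection{This paper}\label{s-results}
The inequalities in \cite{DB23} show that PMM with $G$-Lipschitz minorants
finds an $\epsilon$-solution in $O(\kappa^2)$ iterations, where
\[
\kappa=GR/\epsilon.
\]
(We assume throughout that $\kappa\geq 1$.)
That paper also explains how to build a minorant of an expression from
minorants of its atoms, but the bound is no better for these than for a single
tangent of $v$.
We show that with the right minorants of the atoms the count drops to about
$\kappa^{2/3}$, and that this exponent is the best possible.

\paragraph{Upper bound.}
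\emph{For any integer $K\geq 1$, algorithm~\ref{a-pmm} carries out fewer than
$2K$ iterations of PMM and returns a point $\bar x\in\mathcal C$ with}
\begin{equation}\label{e-main}
v(\bar x)\leq \frac{\gamma GR}{K^{3/2}},\qquad
\gamma=32\sqrt{d+1}\left(3+(d+1)\log(1+K^{3/2})\right).
\end{equation}
\emph{The algorithm is deterministic. In each iteration it evaluates each
oracle atom $O(d^3\log^2(2K))$ times, and replaces it with a maximum of
$2d+3$ affine functions.}

The number of iterations needed for an $\epsilon$-solution is therefore
\begin{equation}\label{e-count}
O\left(d\,\kappa^{2/3}\log^{2/3}(2d\kappa)\right),
\end{equation}
with no dependence on $n$, $m$, or $J$.
The proof is in \S\ref{s-method} and \S\ref{s-minorants}.

\paragraph{Lower bounds.}
Our lower bounds apply to any method that works in rounds, evaluates all
oracle atoms in parallel in each round, and computes whatever it likes
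between rounds. (The precise model is in \S\ref{s-model}.)

\emph{Fix an integer $\nu\geq 1$, and let $T$ be a large enough power of two.
For each row of the table below there is a finite family of feasibility
problems, with one oracle atom per constraint, that differ only in their
oracle atoms and have the following property.
Any randomized method that uses fewer than $T$ rounds, with at most $T^\nu$
evaluations per atom per round, finds an $\epsilon$-solution with probability
less than $1/3$ on some member of the family.}
\begin{center}
\begin{tabular}{llll}
& arguments $d$ & $\kappa=GR/\epsilon$ & constraints $m$\\ \hline
(a) & $O(\log T)$ & $O(T^{3/2}\log^5T)$ & $T^{O(\log T)}$\\
(b) & $O(\log T)$ & $O(T^2\log^2T)$ & $O(T^3\log^3T)$\\
(c) & fixed, $d\geq 4\nu+25$ & $T^{3/2+O(1/d)}$ & $T^{O(\log T)}$\\
(d) & fixed, $d\geq 4\nu+25$ & $T^{O(1)}$ & $T^{3+O(1/d)}$
\end{tabular}
\end{center}
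The implied constants depend only on $\nu$. In (c) and (d), the size required
of $T$ also depends on $d$.

Row (a) matches \eqref{e-count} up to logarithmic factors.
Row (c) shows that no exponent below $2/3$ works for every fixed $d$.
Rows (b) and (d) show that no method, including any variation of PMM or of
multi-cut Benders decomposition, has an iteration count polynomial in $d$,
$\log m$, and $\log\kappa$.
The proofs are in \S\ref{s-lower}.

\subsection{Prior work}
\paragraph{Subgradient and bundle methods.}
Polyak's method \cite{Pol69} and the level method \cite{LNN95} take
$O(\kappa^2)$ iterations, which is optimal for a single black-box function of
many variables \cite{NY83}.
An accelerated version of PMM does better when the functions are smooth
\cite{DLL24}.
Keeping a separate model of each term is standard in decomposition
\cite{BL88,PZB23}.
When the proximal operators of the terms can be evaluated, smoothing and
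splitting methods take order $1/\epsilon$ iterations \cite{Nes05,CP11},
although their iterations can be much cheaper than a projection.
We know of no earlier bound of smaller order, independent of $n$ and $m$,
for general nonsmooth atoms evaluated polylogarithmically many times per
iteration.

\paragraph{Ball acceleration and parallel methods.}
The exponent $2/3$ is familiar from methods that repeatedly minimize over a
small ball \cite{CJJ20}.
In \cite{BJL19} a black-box function is minimized in
$\tilde O(n^{1/3}\epsilon^{-2/3})$ rounds of polynomially many evaluations.
The result closest to \eqref{e-count} is that of Carmon, Jambulapati, Jin, and
Sidford \cite{CJJS21}, improved in \cite{ACJ21}.
It minimizes the maximum of $m$ Lipschitz convex functions with
$\tilde O(m\epsilon^{-2/3}+\epsilon^{-2})$ evaluations in total.
The second term counts sequential stochastic steps, so this does not give
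$\epsilon^{-2/3}$ rounds.
The lower bounds in \cite{Nem94,BJL19,CJJS21} use unknown functions of many
variables. In our setting the few arguments of each atom are known in advance.

\paragraph{Decomposable problems.}
Dong, Jiang, Lee, Padmanabhan, and Ye \cite{DJL22} minimize a sum of $m$
functions of $d$ variables each with $\tilde O(md)$ evaluations, chosen one
after another. This is $\tilde O(d)$ per function on average.
Row (b) shows that for problems of the form \eqref{e-prob} no schedule with
$\tilde O(d)$ parallel rounds is possible.
They also note that an interior-point method takes $\tilde O(\sqrt{md})$
iterations. We do not close the gap between $m^{1/3}$ and $m^{1/2}$.

\paragraph{Online learning and communication.}
Our minorants use continuous exponential weights \cite{Cov91,BK99} with a
forecast of the next point \cite{RS13}.
The idea that the best of a few choices, drawn from a stable distribution,
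does as well as one choice made with hindsight is due to Bhaskara, Gollapudi,
Im, Kollias, and Munagala \cite{BGI23}.
Their adversary is oblivious, whereas a projection reacts to the minorants, so
we need a deterministic version.
Cutting an outer approximation near the mean of an exponential density is
also done in \cite{DJL22}.
Our lower bounds encode pointer chasing \cite{NW93} in a convex problem, using
polynomial codes \cite{KS64} and two-hop labels \cite{CHKZ03}.

\section{Averaged Polyak minorant method}\label{s-method}
We attach to each oracle atom a routine that supplies its minorants, which we
call a \emph{generator}.
Here we state what a generator does. We construct it in \S\ref{s-minorants}.

A generator for a $1$-Lipschitz convex function $\phi$ is set up with an
integer $K$, a number $\Delta>0$, and a closed ball $U$ of radius
$3\sqrt K\Delta$.
Given a \emph{request} $z\in U$, it returns a minorant $\hat\phi$ of $\phi$ at
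$z$, which is the maximum of $2d+3$ convex combinations of tangents of $\phi$.
After seeing $\hat\phi$ we may, if we wish, \emph{record} one point $y\in U$
with $\|y-z\|_2\leq\Delta$.
Suppose $y^1,\ldots,y^K$ are recorded, and $\hat\phi^t$ is the minorant
returned just before $y^t$ was recorded. The generator guarantees that
\begin{equation}\label{e-key}
\phi\left(\frac1K\sum_{t=1}^Ky^t\right)\leq
\frac1K\sum_{t=1}^K\hat\phi^t(y^t)+\frac{\gamma\Delta}{K},
\end{equation}
with $\gamma$ as in \eqref{e-main}.
For arbitrary $1$-Lipschitz minorants, Jensen's inequality gives
\eqref{e-key} with error $2\Delta$.
The speedup comes from the extra factor of about $1/K$.

We write $u_j(x)$ and $w_j(x)$ for the quantities in \eqref{e-expr}.
We write $\hat u^k_j(x)$ and $\hat w^k_j(x)$ for the same quantities when the
oracle atoms are replaced by their minorants from iteration $k$, and we set
$\hat v^k=\hat w_J^k$.

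\begin{algdesc}{Averaged Polyak minorant method}\label{a-pmm}
{\bf given} $x^1$, $f^\star$, $R$, and $K$. Let $\delta=R/\sqrt K$.\\
Set up a generator for each oracle atom $j$, with $\Delta=L_j\delta$ and the
ball $U_j$ of radius $3L_jR$ centered at $u_j(x^1)$.\\[\smallskipamount]
{\bf for} $k=1,2,\ldots$
\begin{enumerate}
\item \emph{Minorants.} Request a minorant of each oracle atom $\phi_j$ at
$u_j(x^k)$.
\item \emph{Update.} Project $x^k$ onto the set \eqref{e-set} to obtain
$x^{k+1}$.
\item \emph{Record.} If $\|x^{k+1}-x^k\|_2\leq\delta$, call step $k$
\emph{short}, and record $\hat u_j^k(x^{k+1})$ for each oracle atom $j$.
\item \emph{Stop} after $K$ short steps. Return the average $\bar x$ of
$x^{k+1}$ over the short steps.
\end{enumerate}
\end{algdesc}

\paragraph{Comments.}
Step~2 is the PMM update, unchanged. Only the choice of minorants and the
final averaging are new.
Unlike basic PMM, the method uses the constants $R$ and $L_j$.
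Tangents from earlier iterations can be added to the minorants, since this
only increases the righthand side of \eqref{e-key}.

\paragraph{Comparison with memory.}
Memory by itself does not improve the bound of \cite{DB23} on the iterates,
even when $d=1$.
Consider the constraints $(\epsilon-x_1)_+\leq 0$ and $(x_i-x_{i+1})_+\leq 0$,
$i=1,\ldots,n-1$, with $x^1=0$, so $R=\epsilon\sqrt n$.
Take one tangent per constraint in each iteration, with slope zero at the
kink, and keep all of them.
Then the first $k-1$ entries of $x^k$ are $\epsilon$ and the others are zero,
so $v(x^k)=\epsilon$ for all $k\leq n=(R/\epsilon)^2$.

\subsection{Convergence proof}\label{s-conv}
We now derive \eqref{e-main} from \eqref{e-key}.

A tangent of an oracle atom is $1$-Lipschitz, and is nondecreasing in every
argument in which the atom is.
The minorants returned by a generator inherit both properties.
Induction on $j$ then shows that $\hat w_j^k$ is convex,
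$\hat w_j^k\leq w_j$, and
\[
\hat u_j^k(x^k)=u_j(x^k),\qquad \hat w_j^k(x^k)=w_j(x^k).
\]
In particular $\hat v^k$ is a minorant of $v$ at $x^k$.

Let $x^\star$ be an optimal point with $\|x^1-x^\star\|_2\leq R$.
It lies in $\mathcal X^k$, so as in \cite{DB23} the projection satisfies
\[
\|x^{k+1}-x^\star\|_2^2\leq\|x^k-x^\star\|_2^2-\|x^{k+1}-x^k\|_2^2.
\]
The squared step lengths therefore sum to at most $R^2=K\delta^2$.
So fewer than $K$ steps fail to be short, and the method stops in fewer than
$2K$ iterations.

The same inequality gives $\|x^k-x^1\|_2\leq 2R$.
By (S1), each request $u_j(x^k)$ is within $2L_jR$ of the center of $U_j$.
On a short step, (S1) also gives
\[
\|\hat u_j^k(x^{k+1})-u_j(x^k)\|_2
=\|\hat u_j^k(x^{k+1})-\hat u_j^k(x^k)\|_2\leq L_j\delta\leq L_jR.
\]
Thus all requests and recorded points meet the conditions of the generators.

Let $\bar u_j$ and $\bar w_j$ be the averages of $\hat u_j^k(x^{k+1})$ and
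$\hat w_j^k(x^{k+1})$ over the short steps. Then $\bar x\in\mathcal C$,
$\bar w_J\leq 0$, and
\[
\bar u_j=B_j\bar x+b_j+D_j(\bar w_1,\ldots,\bar w_{j-1}).
\]
Let $\tau=\gamma\delta/K$. Define $\psi_j=\phi_j-\tau L_j$ for oracle atoms,
and $\psi_j=\phi_j$ for explicit atoms. We have
\[
\psi_j(\bar u_j)\leq\bar w_j,\qquad j=1,\ldots,J,
\]
by \eqref{e-key} for oracle atoms and by Jensen's inequality for explicit ones.

Now evaluate the expression at $\bar x$ with the atoms $\psi_j$, and call the
results $\tilde u_j$ and $\tilde w_j$.
Suppose $\tilde w_i\leq\bar w_i$ for $i<j$.
Then $\tilde u_j\leq\bar u_j$, with equality in the entries where the row of
$D_j$ is zero. By monotonicity,
$\tilde w_j=\psi_j(\tilde u_j)\leq\psi_j(\bar u_j)\leq\bar w_j$.
By induction $\tilde w_J\leq\bar w_J\leq 0$, and (S2) gives
\[
v(\bar x)\leq\tilde w_J+\tau G\leq \gamma GR/K^{3/2},
\]
which is \eqref{e-main}.

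\paragraph{Unknown optimal value.}
The proof uses only that $x^\star\in\mathcal C$, $v(x^\star)\leq 0$, and
$\|x^1-x^\star\|_2\leq R$. So it holds when $f^\star$ is replaced by any
larger number.
Choose $K$ so that the bound in \eqref{e-main} is at most $\epsilon$, and run
the method with a guess for $f^\star$.
We learn that the guess is too low if some $\mathcal X^k$ is empty, an iterate
is farther than $2R$ from $x^1$, the run reaches $2K$ iterations, or the final
violation exceeds $\epsilon$.
Bisection on an interval that contains $f^\star$ therefore removes the need to
know it, at the cost of a logarithmic factor.

\subsection{Convergence with sharpness}\label{s-sharp}
Suppose that $v(x)\geq\mu\dist(x,\mathcal X^\star)$ for all $x\in\mathcal C$,
where $0<\mu\leq G$.
A run with $\epsilon=\mu R/2$ returns a point within $R/2$ of
$\mathcal X^\star$, and we can restart from there with $R$ halved.
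This gives linear convergence, with
\[
\tilde O\left(d\,(G/\mu)^{2/3}\right)
\]
iterations per halving. The rate in \cite{DB23} corresponds to
$O((G/\mu)^2)$ iterations per halving.
The problems in \S\ref{s-lower} are sharp with $G/\mu=2\kappa/3$, so the
exponent $2/3$ is optimal here too.

\subsection{Cost of an iteration}
When the explicit atoms are sums and maxima and $\mathcal C$ is a polyhedron,
the projection is a quadratic program, with one epigraph variable and $2d+3$
linear inequalities for each oracle atom. Its size does not grow with $k$.
Once the expression has been evaluated at $x^k$, the generators run
independently of each other.
Besides evaluating its atom, a generator computes means and covariances of
log-concave densities in dimension at most $d+1$.
We treat these computations and the projection as exact.
Our bounds count iterations and evaluations, and we make no claim about
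arithmetic cost.

\section{Minorants}\label{s-minorants}
In this section we construct the generator and prove \eqref{e-key}.
By adding unused arguments and translating, we can assume that $\phi$ has
exactly $d$ arguments, that $U$ is centered at the origin, and that
$\phi(0)=0$. We use the constants
\[
r=3\sqrt K\Delta,\qquad
\eta=\frac{1}{32\sqrt{d+1}\,\Delta},\qquad
\zeta=\frac{1}{\eta K},\qquad
\Lambda=2+(d+1)\log(1+K^{3/2}).
\]
Here $r$ is the radius of $U$. Note that $6\eta Kr\leq K^{3/2}$ and
$\gamma\Delta=(\Lambda+1)/\eta$.

\subsection{Affine lower bounds}
We identify $s=(g,c)\in\reals^{d+1}$ with the affine function
$s(u)=g^Tu+c$, and define the convex sets
\[
P_0=\{(g,c)\mid \|g\|_2\leq 1,~-4r\leq c\leq 0\},\qquad
Q=\{s\in P_0\mid s\leq\phi\mbox{ on }U\}.
\]
We scale Lebesgue measure so that $P_0$ has measure one.
Since $|\phi|\leq r$ on $U$, the set $Q$ contains every tangent at a point of
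$U$. It also contains every $s\in P_0$ with $c\leq-2r$, so its measure is at
least $1/2$.

\paragraph{Many lower bounds are nearly tight.}
For $u\in U$ and $1\leq t\leq K$,
\begin{equation}\label{e-volume}
\int_Q e^{\eta t s(u)}\,ds\geq e^{\eta t\phi(u)-\Lambda}.
\end{equation}
To see this, let $s_0$ be a tangent at $u$ and $\theta=1/(1+K^{3/2})$.
The set $(1-\theta)s_0+\theta Q$ lies in $Q$ and has measure at least
$\theta^{d+1}/2$.
Every member of $Q$ is at least $-5r$ at $u$, so on this set
$s(u)\geq\phi(u)-6r\theta$.
Since $6\eta tr\theta\leq 1$, the integral is at least
$(\theta^{d+1}/2)e^{\eta t\phi(u)-1}$, which gives \eqref{e-volume}.

\paragraph{Testing an affine function.}
Given $s\in P_0$, we can use $O(\Lambda)$ evaluations of $\phi$ to find either
\begin{itemize}
\item a point $w\in U$ with $s(w)>\phi(w)$, in which case $s$ \emph{fails}, or
\item a convex combination $l$ of tangents of $\phi$ with $s\leq l+\zeta$ on
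$U$, in which case $s$ \emph{passes}.
\end{itemize}
We use the center of gravity method. For a convex function that varies by at
most $V$ on $U$, the best of its first $N$ query points is within
$V(1-1/e)^{N/d}$ of the minimum over $U$ \cite[Thm.~2.1]{Bub15}.
Apply it to $\phi-s$, with $V=4r$, until this bound is at most $\zeta$.
Since $4r/\zeta\leq K^{3/2}$, this takes $O(\Lambda)$ evaluations.
If a negative value is seen, $s$ fails.

Otherwise, let $\tilde\phi$ be the maximum of the tangents that were found.
It is $1$-Lipschitz and is consistent with all the answers, so the same run is
also a run of the method on $\tilde\phi-s$.
Hence $\tilde\phi-s\geq-\zeta$ on $U$.
By the minimax theorem, some convex combination $l$ of these tangents
satisfies $l-s\geq-\zeta$ on $U$.

\subsection{The generator}
The generator maintains a closed convex set $P$ with
$Q\subseteq P\subseteq P_0$. Initially $P=P_0$, and $P$ is carried over from
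one request to the next.
To \emph{cut at} $w\in U$ means to replace $P$ with
$\{s\in P\mid s(w)\leq\phi(w)\}$, which still contains $Q$.

\begin{algdesc}{Minorant generator}\label{a-gen}
{\bf given} a request $z$, and the points $y^1,\ldots,y^{t-1}$ recorded so
far, with $t\leq K$.
\begin{enumerate}
\item \emph{Forecast.} Set $u=(y^1+\cdots+y^{t-1}+z)/t$, and cut at $u$.
\item \emph{Candidates.} Let $\pi$ be the probability density on $P$
proportional to $e^{\eta ts(u)}$, with mean $\bar s$ and covariance $\Sigma$.
The candidates are $\bar s\pm(1/8)\Sigma^{1/2}e_i$, $i=1,\ldots,d+1$, where
$e_i$ is the $i$th unit vector.
\item \emph{Test.} Test each candidate. If one fails at a point $w$, cut at
$w$ and go back to step~2.
\item \emph{Return} the maximum $\hat\phi$ of a tangent at $z$ and the $2d+2$
functions $l$ produced by the tests of the current candidates.
\end{enumerate}
\end{algdesc}

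The function returned is a minorant of $\phi$ at $z$, of the required form.

\paragraph{Number of evaluations.}
We need the following version of Gr\"unbaum's inequality; see \cite{LV07} and
\cite[Thm.~2.14]{DJL22}.
For a log-concave density with mean $\bar s$ and covariance $\Sigma$, a closed
halfspace that contains a point $s$ has probability at least
$1/e-\|\Sigma^{-1/2}(s-\bar s)\|_2$.

So every closed halfspace that contains a candidate has probability at least
$1/e-1/8>1/5$ under $\pi$.
It follows that the candidates lie in $P$, so the test applies to them.
It also follows that each cut in step~3 multiplies $\int_Pe^{\eta ts(u)}\,ds$
by at most $4/5$.
After step~1 this integral is at most $e^{\eta t\phi(u)}$, and by
\eqref{e-volume} it never falls below $e^{\eta t\phi(u)-\Lambda}$.
A request therefore makes at most $5\Lambda$ cuts in step~3, and uses
$O(d\Lambda^2)=O(d^3\log^2(2K))$ evaluations.

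\subsection{Proof of the averaging inequality}
Let $P_t$ be the set $P$ at the time $y^t$ is recorded, and define
\[
Z_t=\int_{P_t}\exp\left(\eta\sum_{i=1}^ts(y^i)\right)ds,\qquad t=0,\ldots,K,
\]
so $Z_0=1$.
Fix $t\geq 1$, and let $z$ be the request that preceded $y^t$.
Let $\pi$, $\bar s$, and $\Sigma$ be as in the last pass through step~2 for
that request.
Let $\pi'$ be the probability density on $P_t$ proportional to the integrand
of $Z_t$, and let $s'$ be its mean.
Although $s'$ depends on $y^t$, which the generator had not seen, we will show
that it lies in the convex hull of the candidates.

Both densities are supported on $P_t$, and $\pi'/\pi$ is proportional to
$\exp(\eta g^T(y^t-z))$.
The exponent lies in $[-\eta\Delta,\eta\Delta]$, so $\pi'/\pi$ lies in
$[e^{-2\eta\Delta},e^{2\eta\Delta}]$, and
\[
|\pi'/\pi-1|\leq 4\eta\Delta=\frac{1}{8\sqrt{d+1}}.
\]
For any $a\in\reals^{d+1}$, the Cauchy--Schwarz inequality gives
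\[
a^T(s'-\bar s)=\Expect_\pi\left((\pi'/\pi-1)\,a^T(s-\bar s)\right)
\leq\frac{(a^T\Sigma a)^{1/2}}{8\sqrt{d+1}}.
\]
Thus $\Sigma^{-1/2}(s'-\bar s)$ has $\ell_2$ norm at most $1/(8\sqrt{d+1})$,
and so $\ell_1$ norm at most $1/8$.
This says that $s'$ is a convex combination of the candidates.
All of them passed the test, so
\[
s'(y^t)\leq\hat\phi^t(y^t)+\zeta.
\]

Using $P_t\subseteq P_{t-1}$ and Jensen's inequality, we have
\[
Z_{t-1}\geq Z_t\Expect_{\pi'}e^{-\eta s(y^t)}\geq Z_te^{-\eta s'(y^t)}.
\]
Combining the last two inequalities for $t=1,\ldots,K$, and using
$\eta K\zeta=1$, we get
\[
\log Z_K\leq\eta\sum_{t=1}^K\hat\phi^t(y^t)+1.
\]
Let $\bar y$ be the average of the recorded points.
The integrand of $Z_K$ is $e^{\eta Ks(\bar y)}$ and $Q\subseteq P_K$, so
\eqref{e-volume} gives $\log Z_K\geq\eta K\phi(\bar y)-\Lambda$.
Dividing by $\eta K$ yields \eqref{e-key}.
This completes the proof of the upper bound.

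\section{Lower bounds}\label{s-lower}
In this section we prove the lower bounds stated in \S\ref{s-results}.
Symbols introduced in \S\ref{s-method} and \S\ref{s-minorants} are free for
reuse.

\subsection{The model}\label{s-model}
Our problems have the form
\begin{equation}\label{e-hard}
\begin{array}{ll}
\mbox{minimize}   & 0 \\
\mbox{subject to} & \phi_i(y_i)-c\alpha_i\leq 0, \quad i=1, \ldots, m\\
& x\in \mathcal C,
\end{array}
\end{equation}
where $x$ consists of the blocks $(y_i,\alpha_i)\in\reals^d\times\reals$,
$\mathcal C$ is a polytope, and $0<c<1$. Here $L_i=G=1$.
A method knows everything except the atoms $\phi_i$.

\paragraph{Evaluation rounds.}
In one round a method evaluates each atom up to $q$ times, anywhere in
$\reals^d$. A query to an atom can depend on random bits, on all answers from
earlier rounds, and on earlier answers from the same atom in the current round.
On problem \eqref{e-hard}, an iteration of algorithm~\ref{a-pmm} is one such
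round.

\paragraph{Message rounds.}
We prove the bounds in a second model, and will see that on our problems it
includes the first.
Each atom is held by an agent who knows it completely.
In one round all agents simultaneously broadcast $q$ bits each. A message is
any function of the agent's atom, the earlier rounds, and shared random bits.
The output is any function of the messages and the random bits.
This covers every rule for choosing minorants of the atoms, provided each
minorant can be described with $q$ bits.

\subsection{Construction}
We hide a sequence of keys, each of which tells us where to look for the next.
The difficulty is that a convex combination of wrong sequences can be feasible
even when none of them is, since mixing creates slack in the atoms.
The construction is designed to limit this slack.

\paragraph{Keys.}
Let $p$ be a prime and $r\geq 2$ an integer.
A \emph{key} is a polynomial of degree less than $r$ over the field
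$\mathbb F_p$. There are $N=p^r$ keys, and two distinct keys agree at fewer
than $r$ points.
We label the keys with distinct strings of $\ell=\lceil\log_2N\rceil$ bits,
and write $[b]_\beta$ for bit $\beta$ of the label of key $b$.
We also give each key a unit vector $g_b\in\reals^d$, with pairwise angles at
least $2\theta$, where $0<\theta<\pi/2$.
We set $c=\cos\theta$ and $\rho=1-c$.
A \emph{path} is a sequence of keys $\omega=(\omega_0,\ldots,\omega_T)$ with
$\omega_0=0$.

\paragraph{Index sets.}
For $t=0,\ldots,T-1$ we fix sets
\[
A_t\subseteq\{0,\ldots,t-1\},\qquad H_t\subseteq\{t,\ldots,T-1\},
\]
with $t\in H_t$ and $|H_t|\leq H$.
Let $E\geq 1$ be such that for every $Z\subseteq\{0,\ldots,T\}$,
\begin{equation}\label{e-hub}
|\{t\mid A_t\subseteq Z,~H_t\cap Z=\emptyset\}|\leq E.
\end{equation}
We use two choices.
The \emph{chain} has $A_t=\emptyset$ and $H_t=\{t\}$, with $H=1$ and $E=T$.

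For the \emph{tree}, take a complete binary tree with leaves $0,\ldots,T-1$ in
order, and label each internal node with the largest leaf of its left subtree.
The set $A_t$ contains the labels of the nodes that have $t$ in their right
subtree. The set $H_t$ contains $t$ and the labels of the nodes that have $t$
in their left subtree.
Then $|A_t|\leq\log_2T$, and we can take $H=1+\log_2T$.
If $t<t'$, the label of their lowest common ancestor lies in $H_t\cap A_{t'}$,
so $t$ and $t'$ cannot both be counted in \eqref{e-hub}. Thus we can take
$E=1$.

We assume that the parameters satisfy
\begin{equation}\label{e-cond}
p\rho\geq 8r\ell HE,\qquad N\geq 64\,qp^2\ell^2H^2T^3.
\end{equation}
We choose them in \S\ref{s-params}.

\paragraph{Atoms.}
There is one \emph{table} for each tuple $a=(t,\tau,z,\beta)$, where
$0\leq t<T$, $\tau\in H_t$, $z$ assigns a key to each index in $A_t$, and
$1\leq\beta\leq\ell$. The table stores one bit $X_a(b)$ for each key $b$.
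There is one atom for each tuple $i=(a,\sigma,j,e)$, with $\sigma\in\{0,1\}$
and $j,e\in\mathbb F_p$.
We say that key $b$ is \emph{forbidden} in this atom if $X_a(b)\neq\sigma$,
and define
\[
\phi_i(y)=\max\left\{c\|y\|_2,~\max_{b~{\rm forbidden}}g_b^Ty\right\}.
\]
This function is convex and $1$-Lipschitz.
Constraint $i$ describes a second-order cone with some caps removed.
The number of atoms satisfies
\begin{equation}\label{e-m}
m\leq 2p^2\ell HT\,N^{\max_t|A_t|}.
\end{equation}

For any $y$, at most one key has $g_b^Ty>c\|y\|_2$.
If there is such a key and it is forbidden, the value and gradient of $\phi_i$
at $y$ are those of $g_b^Ty$.
Otherwise the oracle can return the value and a fixed subgradient of
$c\|y\|_2$.
So one bit answers an evaluation, and a message round can simulate an
evaluation round.

\paragraph{The polytope.}
A path $\omega$ \emph{uses} the atom $i=((t,\tau,z,\beta),\sigma,j,e)$ if
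\[
\omega|_{A_t}=z,\qquad [\omega_{t+1}]_\beta=\sigma,\qquad \omega_\tau(j)=e.
\]
Let $x(\omega)$ have blocks $(y_i,\alpha_i)=(g_{\omega_\tau},1)$ for the atoms
that $\omega$ uses, and zero for the others.
We take $\mathcal C$ to be the convex hull of the points $x(\omega)$ over all
paths. It does not depend on the tables.
Every path uses $M=p\ell\sum_t|H_t|\leq p\ell HT$ atoms. We set
\begin{equation}\label{e-scale}
x^1=0,\qquad R=\sqrt{2p\ell HT},\qquad \epsilon=\frac{\rho}{6\ell HT}.
\end{equation}
Then $\|x(\omega)\|_2\leq R$ for every path, and
\begin{equation}\label{e-kappa}
\kappa\leq 9\sqrt p\,(\ell HT)^{3/2}/\rho.
\end{equation}

\paragraph{Data generation.}
We draw a path $\omega$ uniformly at random.
The tables $a=(t,\tau,\omega|_{A_t},\beta)$ are called \emph{planted}.
There are at most $\ell HT$ of them, and in each we set
\begin{equation}\label{e-plant}
X_a(\omega_\tau)=[\omega_{t+1}]_\beta.
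\end{equation}
All other entries of all tables are independent fair bits.

The point $x(\omega)$ is feasible. Indeed, in an atom that $\omega$ uses, the
key $\omega_\tau$ is not forbidden, and every other key has
$g_b^Tg_{\omega_\tau}\leq\cos2\theta\leq c$. So $\phi_i(y_i)=c=c\alpha_i$.
In the other atoms both terms are zero.

\subsection{An approximate solution reveals the path}\label{s-reveal}
For each planted table $a=(t,\tau,\omega|_{A_t},\beta)$ and each
$j\in\mathbb F_p$, consider the atom
\[
i=(a,~1-[\omega_{t+1}]_\beta,~j,~\omega_\tau(j)).
\]
These are $M$ distinct atoms, and by \eqref{e-plant} the corresponding key
$\omega_\tau$ is forbidden in each.
Summing over them, we obtain a linear function $\Psi$ with
\[
\Psi(x)=\sum_i\left(g_{\omega_\tau}^Ty_i-c\alpha_i\right)\leq Mv(x).
\]
The path $\omega$ uses none of these atoms, so $\Psi(x(\omega))=0$.

Now take a path $\omega'\neq\omega$, and let
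$Z=\{\tau\mid\omega'_\tau=\omega_\tau\}$.
Let $h_t\leq\ell$ be the number of bits in which the labels of $\omega_{t+1}$
and $\omega'_{t+1}$ differ, and let $n_\tau$ be the number of points at which
$\omega_\tau$ and $\omega'_\tau$ agree. Then
\[
\Psi(x(\omega'))=\sum_{t:\,A_t\subseteq Z}h_t\sum_{\tau\in H_t}
n_\tau\left(g_{\omega_\tau}^Tg_{\omega'_\tau}-c\right).
\]
A term of the inner sum equals $p\rho$ if $\tau\in Z$, and is at least $-2r$
otherwise.
If $H_t$ meets $Z$, the inner sum is therefore at least $p\rho-2rH$, which is
positive by \eqref{e-cond}.
By \eqref{e-hub} the outer sum has at most $E$ other terms, and each is at
least $-2r\ell H$.

Let $t+1$ be the first index at which the paths differ. For this $t$ we have
$A_t\subseteq Z$, $t\in H_t\cap Z$, and $h_t\geq 1$.
Using \eqref{e-cond} again, we conclude that
\[
\Psi(x(\omega'))\geq p\rho-2rH-2r\ell HE\geq p\rho/2.
\]

Write $x\in\mathcal C$ in any way as a convex combination
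$\sum_{\omega'}\lambda_{\omega'}x(\omega')$. Since $\Psi$ is linear,
\begin{equation}\label{e-weight}
v(x)\geq\frac{p\rho}{2M}(1-\lambda_\omega)\geq 3\epsilon(1-\lambda_\omega).
\end{equation}
If $x$ is an $\epsilon$-solution, then $\lambda_\omega\geq 2/3$.
So we can recover $\omega$ from $x$, without consulting the atoms, as the path
with the largest weight.

Since $\|x-x(\omega)\|_2\leq 2R(1-\lambda_\omega)$, \eqref{e-weight} also shows
that the problem is sharp with $\mu=3\epsilon/(2R)$, as claimed in
\S\ref{s-sharp}.

\subsection{The path is hard to find}
We show that a method with $T-1$ message rounds identifies $\omega$ with
probability less than $1/3$.
By averaging over the shared random bits, it is enough to treat a
deterministic method.
We merge the $2p^2$ agents of each table, so each table broadcasts $2p^2q$ bits
per round.

Given a transcript of all the messages, let $S_a^k\subseteq\{0,1\}^N$ be the
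set of contents of table $a$ that would produce its messages in rounds
$1,\ldots,k$, in response to the earlier rounds of that transcript.
Thus $S_a^0=\{0,1\}^N$.
For a planted table, let $F_a$ be the set of contents that satisfy
\eqref{e-plant}.
In this subsection $|S|$ is the fraction of $\{0,1\}^N$ that lies in $S$, so
$|F_a|=1/2$.

\paragraph{Delayed planting.}
We compare the real experiment with a delayed one.
In the delayed experiment all tables start out uniform and independent of
$\omega$.
After round $\tau$, for $\tau=0,\ldots,T-1$, each planted table $a$ with second
index $\tau$ is redrawn uniformly from $S_a^\tau\cap F_a$.
(If this set is empty, the table is left alone.)

Since $A_t\subseteq\{0,\ldots,t-1\}$ and $t\leq\tau$, the tables to be redrawn
after round $\tau$ are determined by $\omega_0,\ldots,\omega_{\tau-1}$, and
their sets $F_a$ are determined by $\omega_0,\ldots,\omega_{\tau+1}$.
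So in the delayed experiment, the first $k$ rounds depend on the path only
through $\omega_0,\ldots,\omega_k$.
In particular the whole transcript is independent of $\omega_T$, and the method
fails with probability at least $1-1/N$.

\paragraph{Comparing the experiments.}
In both experiments the probability of a transcript, given $\omega$, is a
product with one factor per table.
A table that is not planted contributes $|S_a^{T-1}|$ to both.
A planted table with second index $\tau$ contributes
\[
2|S_a^{T-1}\cap F_a|\qquad\mbox{and}\qquad
|S_a^\tau|\,\frac{|S_a^{T-1}\cap F_a|}{|S_a^\tau\cap F_a|}
\]
to the real and delayed probabilities, respectively.
For any path and transcript that can occur in the delayed experiment, the
ratio of real to delayed probability is therefore
\[
\prod_{a~{\rm planted}}(1+\xi_a),\qquad
\xi_a=\frac{2|S_a^\tau\cap F_a|}{|S_a^\tau|}-1\in[-1,1].
\]
(If some $S_a^\tau\cap F_a$ is empty, the ratio and the product are both zero.)
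The product is at least $1-\sum_a|\xi_a|$.
Summing over the outcomes in which the method fails, we find that its real
probability of success is at most
\begin{equation}\label{e-success}
\frac1N+\Expect\sum_{a~{\rm planted}}|\xi_a|,
\end{equation}
with the expectation taken in the delayed experiment.

\paragraph{Bounding the biases.}
Fix $t$, $\tau$, and $\beta$, and let $a$ be the corresponding planted table.
If $\tau=0$ then $\xi_a=0$.
Otherwise, condition on $\omega_0,\ldots,\omega_{\tau-1}$, which fixes $a$.
The set $S=S_a^\tau$ is determined by the first $\tau-1$ rounds and by the
message of $a$ in round $\tau$, which is sent before $a$ is redrawn.
Hence $\omega_\tau$ is uniform and independent of $S$.

Let $\xi(b)$ be the mean of $2X(b)-1$ for $X$ uniform on $S$, so
$|\xi_a|=|\xi(\omega_\tau)|$.
The entropy of $X$ is $N\log2-\log(1/|S|)$, and the entropy of $X(b)$ is at
most $\log 2-\xi(b)^2/2$. Since entropy is subadditive,
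\[
\sum_b\xi(b)^2\leq 2\log(1/|S|).
\]

Now fix all the randomness except the initial contents of table $a$, which are
uniform.
The messages of $a$ in the first $\tau$ rounds then determine all other
messages in those rounds, and $|S|$ is exactly the probability that $a$ sends
them.
So the mean of $\log(1/|S|)$ is the entropy of these messages, which is at
most $2p^2qT\log 2$. It follows that
\[
\Expect|\xi_a|\leq\left(\Expect\frac1N\sum_b\xi(b)^2\right)^{1/2}
\leq 2p\sqrt{qT/N}.
\]

By \eqref{e-cond}, the bound \eqref{e-success} is at most
\[
\frac1N+2p\ell HT\sqrt{qT/N}\leq\frac1{64}+\frac14<\frac13.
\]
Together with \S\ref{s-reveal}, this shows that a method with fewer than $T$
rounds finds an $\epsilon$-solution of our random problem with probability
less than $1/3$. The same then holds for at least one fixed problem in the
family.

\subsection{Choice of parameters}\label{s-params}
It remains to satisfy \eqref{e-cond} with $q=T^\nu$, and to read off $m$ and
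$\kappa$ from \eqref{e-m} and \eqref{e-kappa}.
In each case $T$ is large, and $p\approx P$ means that $p$ is a prime between
$P$ and $2P$.

\paragraph{Logarithmic $d$.}
Two independent random vectors in $\{\pm1/\sqrt d\}^d$ have inner product
above $1/2$ with probability at most $e^{-d/8}$.
So for $d=\lceil16\log N\rceil$, a union bound gives vectors $g_b$ with
$\theta=\pi/6$, and then $\rho>1/8$.

For row (a), use the tree with $p\approx\log^4T$, and let $r$ be the least
integer with $p^r\geq T^{\nu+4}$.
Then $r$, $\ell$, $H$, and $d$ are $O(\log T)$, and both parts of
\eqref{e-cond} hold. We get $\kappa=O(T^{3/2}\log^5T)$ and $m=T^{O(\log T)}$.

For row (b), use the chain with $r=\nu+6$ and $p\approx128r^2T\log_2T$.
Then $\ell\leq 2r\log_2T$, which gives the first part of \eqref{e-cond}, and
$N/p^2\geq T^{\nu+4}$, which gives the second.
We get $\kappa=O(T^2\log^2T)$ and $m=O(T^3\log^3T)$.

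\paragraph{Fixed $d$.}
The standard volume bound for packing a sphere gives $N$ unit vectors with
$\theta$ of order $N^{-1/(d-1)}$. So we can take $\rho\geq c_dp^{-\chi}$, where
$\chi=2r/(d-1)$ and $c_d>0$ depends only on $d$.

For row (c), use the tree with $r=\lfloor d/4\rfloor$ and
$p\approx T^{(\nu+4)/(r-2)}$.
Then $\chi\leq 2/3$, so $p\rho\geq c_dp^{1/3}$, which exceeds any fixed power
of $\log T$. Also $N/p^2\geq T^{\nu+4}$. Thus \eqref{e-cond} holds.
Since $p=T^{O(1/d)}$, we get $\kappa=T^{3/2+O(1/d)}$ and $m=T^{O(\log T)}$.

For row (d), use the chain with $r=\nu+6$, so $\chi\leq1/2$, and take
$p\approx T^{1+3\chi}$.
Then $p\rho\geq c_dT^{1+\chi/2}$ and $N/p^2\geq T^{\nu+4}$, so \eqref{e-cond}
holds. We get $\kappa=T^{O(1)}$ and $m=O(T^{3+6\chi}\log T)=T^{3+O(1/d)}$.
This completes the proof of the lower bounds.

\paragraph{Comments.}
For the chain, $x(\omega)$ is a sum of terms that each depend on one pair
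$(\omega_t,\omega_{t+1})$. So $\mathcal C$ is a linear image of the unit flows
in a layered graph with at most $TN^2$ edges, and the problems in rows (b) and
(d) are second-order cone programs of size polynomial in $T$.
The problems in rows (a) and (c) have quasi-polynomially many constraints.
We do not know whether polynomially many suffice for the exponent $2/3$.

In \cite{DB23} the set $\mathcal C$ is affine. Our lower bounds carry over to
that form, with $\mathcal C$ replaced by the explicit constraint
$\dist(x,\mathcal C)\leq 0$.
The constraint functions in \eqref{e-hard} are $\sqrt2$-Lipschitz, so
projecting an $(\epsilon/3)$-solution of the new problem onto $\mathcal C$
gives an $\epsilon$-solution of \eqref{e-hard}.

\clearpage
\end{document}
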